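\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Witnesses from point counting:\\ computable learning and exact training of o-minimal classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis class defined by a formula in an o-minimal structure, such as a fixed sigmoid architecture with real weights, has finite VC dimension. We determine what this guarantee gives to an algorithm when the class is fixed and the examples are rational vectors with $b$-bit coordinates. Firstly, one computable learner handles all such classes with $2^{o(b)}$ examples. This is optimal: for any computable, nondecreasing and unbounded $\omega$, some piecewise analytic class of VC dimension 1 requires $2^{b/\omega(b)}$ examples. In particular, o-minimality does not imply computable PAC learnability. Secondly, the number of errors on $m$ examples can be minimized exactly by non-uniform constant-depth threshold circuits of size $m^{O(1)}2^{o(b)}$. The size is polynomial if the class is definable with real exponentiation. Hence exact training of a fixed sigmoid or softmax classifier, over all real weights, is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Finally, for classes definable with exponentiation, a uniform polynomial-time algorithm that does not know the class can propose witnesses of VC dimension and be refuted only polynomially many times in $b$. The upper bounds follow from a strengthening of the theorems that count rational points on definable sets. No conjecture from transcendence theory is used.
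\end{abstract}

\section{Introduction}

A hypothesis class of finite VC dimension can be learned from finitely many examples. Model theory offers a very general way to check this condition: it holds for every class defined by a formula in an o-minimal structure \cite{Las92}. We call such classes \emph{tame}. The criterion was applied to sigmoid networks in \cite{MS93}, and more recently to a wide range of feedforward architectures \cite{Kra26} and to strategic classification \cite{Fil26}. It does not come with an algorithm.

Computable PAC (CPAC) learning \cite{Aga20} requires the learner to be a Turing machine. Building on work of Sterkenburg \cite{Ste22}, Delle Rose, Kozachinskiy, Rojas and Steifer \cite{DKRS23} proved that such a learner exists exactly when the class has a computable \emph{witness}. This is an algorithm that receives $k+1$ points and names a labeling of them that the class does not realize. Both papers construct classes of finite VC dimension with no computable witness. These classes are coded from Turing machines, and it has been argued that natural classes behave better \cite{AHT24}. Tameness is an obvious candidate for a mathematical meaning of ``natural''. It is also a demanding test, because a tame class may involve transcendental functions, weights of any size, and no margin.

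\paragraph{Main results.}
We fix a tame class and let the number $b$ of bits in the examples grow. First, we find the cost of computability in examples. One witness and one learner, neither depending on the class, work with $2^{o(b)}$ points. We prove a matching lower bound. Thus a tame class need not be CPAC learnable, but it always escapes the cost of $2^{\Omega(b)}$ that a general class of VC dimension 1 can have.

Secondly, we show that this cost can be paid once, in non-uniform advice. With $2^{o(b)}$ bits of advice, empirical risk minimization can be carried out exactly. Learning then becomes proper, with a sample complexity that does not depend on $b$. For classes definable with real exponentiation, the advice and the computation both have polynomial size. We know of no earlier complexity bound for exact training of an arbitrary fixed sigmoid architecture.

Finally, we show that a witness can be learned from its own failures, without advice. This gives a uniform algorithm for sequences of noise-free tasks from an unknown tame class. Its error per task is the classical one, apart from a one-time cost depending on $b$.

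All upper bounds come from one geometric statement: on rational points of bounded height, a tame set coincides with a semialgebraic set of low complexity. Constants and exponents depend on the class, and we only treat the $0$--$1$ loss. We do not obtain a uniform polynomial-time algorithm for exact training.

\paragraph{Organization of the paper.}
Section \ref{sec:prel} fixes the terminology. Section \ref{sec:results} reviews earlier work and states the theorems. Each remaining section proves one of them.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
For $b\ge1$, let $\Q_b$ be the set of fractions $u/v$ with integers $|u|\le2^b$ and $1\le v\le 2^b$. Elements of $\Q_b^n$ are called \emph{$b$-bit points}. They are given to algorithms by their numerators and denominators. For $X\subseteq\R^n\times\R^p$ and $\theta\in\R^p$, we write $X_\theta=\{x:(x,\theta)\in X\}$.

A set $Y\subseteq\R^n$ has \emph{complexity} at most $K$ if it is a Boolean combination of at most $K$ sets $\{P>0\}$, where each $P$ is a real polynomial of degree at most $K$. The notation $\poly_F(\cdot)$ stands for a polynomial that depends only on $F$.

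A \emph{threshold circuit} consists of negations and of AND, OR and majority gates of unbounded fan-in. Its size is its number of wires. Comparison, iterated addition and iterated multiplication of integers have threshold circuits of constant depth and polynomial size \cite{HAB02}.

\subsection{Classical PAC learning}
A hypothesis class $\HH$ is a set of functions $\Q^n\to\{0,1\}$. A \emph{learner} maps finite labeled samples to such functions. The error of $h$ under a distribution $\DD$ on labeled points is $L_\DD(h)=\Pr_{(x,y)\sim\DD}[h(x)\ne y]$.

\begin{definition}
The \textbf{sample complexity} $m_A(b,\eps,\delta)$ of a learner $A$ for $\HH$ is the least $m_0$ (possibly infinite) such that, for all $m\ge m_0$ and all distributions $\DD$ on $\Q_b^n\times\{0,1\}$,
\[\Pr_{S\sim\DD^m}\Big[L_\DD(A(S))\le\inf_{h\in\HH}L_\DD(h)+\eps\Big]\ge1-\delta.\]
\end{definition}

The \emph{VC dimension} of $\HH$ is the largest size of a set on which $\HH$ realizes all labelings. An \emph{empirical risk minimizer} (ERM) returns a member of $\HH$ with the fewest errors on the sample. We use three standard facts \cite[Chapters 5 and 6]{SB14}.
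\begin{itemize}
\item If the VC dimension is $k$, every ERM has sample complexity $O((k+\log(2/\delta))/\eps^2)$.
\item (Sauer's lemma.) Such a class realizes at most $(m+1)^k$ labelings of $m$ points.
\item (No free lunch.) For every learner $A$ and every set of $2m$ points, there is a labeling such that the uniform distribution $\DD$ on the labeled points satisfies $\mathbb E_{S\sim\DD^m}L_\DD(A(S))\ge1/4$. Then $L_\DD(A(S))>1/8$ with probability at least $1/7$. We call such a labeling \emph{bad for $A$}.
\end{itemize}

\subsection{Tame classes}
An expansion of the real field by further functions and relations is \emph{o-minimal} if every subset of $\R$ definable in it is a finite union of points and intervals. ``Definable'' refers to first-order formulas, which may contain arbitrary real constants. Two examples are $\R_{\exp}$, which adds the exponential function \cite{Wil96}, and $\R_{\mathrm{an}}$, which adds the restrictions of analytic functions to compact boxes \cite{vdD86}. A \emph{definable family} is the collection of fibers $X_\theta$ of a definable set.

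In an o-minimal structure, the boundary of a definable set has empty interior. Also, the members of a definable family have a bounded number of connected components \cite{vdD98}.

\begin{definition}
A set $X\subseteq\R^n\times\R^p$ is \textbf{tame} if it is definable in some o-minimal expansion of the real field, and \textbf{exponential} if it is definable in $\R_{\exp}$. The same terms apply to the class $\HH=\{h_\theta:\theta\in\R^p\}$, where $h_\theta$ is the indicator function of $X_\theta$ on $\Q^n$.
\end{definition}

For instance, a fixed architecture made of arithmetic operations, comparisons, and ReLU, sigmoid, tanh and softmax gates gives an exponential class, with $\theta$ ranging over all real weights.

The following convention lets us treat both cases together. In a statement about a tame set or class, a function $s$ is called \textbf{small} if
\[s(b)\le 2^{o(b)},\qquad\text{and moreover}\quad s(b)\le (b+1)^{O(1)}\ \text{ if the set or class is exponential.}\]
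A small function may depend on the set or class, but never on $\theta$. A polynomial in $b$ and in small functions is again small.

\section{Computable learning of tame classes: previous results and our contribution}\label{sec:results}

A learner is \emph{computable} if some algorithm turns every sample into a program for the learner's output. A class is \emph{CPAC learnable} if, for some computable learner $A$ and all $\eps,\delta>0$, the quantity $m_A(b,\eps,\delta)$ is bounded in $b$. A \emph{$k$-witness} for $\HH$ assigns to every tuple of $k+1$ distinct points a labeling that $\HH$ does not realize.

\begin{theorem}[\cite{DKRS23}]\label{thm:dkrs}
A class is CPAC learnable if and only if it has a computable $k$-witness for some $k$.
\end{theorem}

The least such $k$ is the \emph{effective VC dimension}. It can exceed the VC dimension by any amount \cite{KK25}. For semialgebraic classes there is no difficulty. After turning the real constants into parameters, Tarski's decision procedure computes a witness. The same reasoning covers exponential classes if the theory of $\R_{\exp}$ is decidable, which Macintyre and Wilkie \cite{MW96} derived from Schanuel's conjecture. A proof of that conjecture has recently been reported (see \cite[Section 3.1]{Tr26}), but nothing below depends on it. Many o-minimal structures have undecidable theories in any case, so a general question remains:
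\begin{center}\emph{how many examples does a computable learner need for a tame class?}\end{center}

Decidability also says little about the cost of training. For a fixed semialgebraic class defined over $\Q$, fitting a sample takes polynomial time; see \cite{BM26} for a recent account. For sigmoid networks, the known route to ERM goes through the theory of $\R_{\exp}$ \cite{MS93}, and the procedure of \cite{MW96} is an unbounded search. When the architecture is part of the input, training is equivalent to the existential theory of $\R_{\exp}$ \cite{HHKV24}. When it is fixed, even evaluating one hypothesis is problematic. To test $y>e^{e^x}$ numerically in bounded time, one needs to know how close the two sides can be. This raises a second question:
\begin{center}\emph{can ERM for a fixed exponential class be computationally hard?}\end{center}

\subsection{Statements of our results}

We begin with the geometric theorem behind the upper bounds.

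\begin{theorem}\label{thm:structure}
Let $X\subseteq\R^n\times\R^p$ be tame, and let $0<\eta<1/2$. There is a small function $K$ such that the following hold for all $b$ and $\theta$.
\begin{itemize}
\item[(a)] Some set $Y$ of complexity at most $K(b)$ satisfies $X_\theta\cap\Q_b^n\subseteq Y\subseteq X_\theta$.
\item[(b)] There are real polynomials $P$ and $Q>0$ of degree at most $K(b)$ with $|P/Q-h_\theta|\le\eta$ on $\Q_b^n$.
\item[(c)] Some integer polynomial of degree at most $K(b)$, with coefficients at most $2^{K(b)}$ in absolute value, is positive on $\Q_b^n\cap X_\theta$ and negative on $\Q_b^n\setminus X_\theta$.
\end{itemize}
\end{theorem}
\begin{proof}Section \ref{sec:structure}.\end{proof}

The closest earlier results are the counting theorems of Pila and Wilkie \cite{PW06} and of Binyamini, Novikov and Zak \cite{BNZ24}. They give a small bound on the number of $b$-bit points of a tame set that lie on no semialgebraic arc inside it. Such points are isolated in $Y$, so (a) implies these bounds. The known refinements cover the rational points by few \emph{blocks} \cite[Theorem 2]{BNZ24}. Blocks need not be semialgebraic, and a connected open decision region is itself a block. We use the parametrization theorems of these papers, together with auxiliary polynomials as in \cite{Wil15,Hab18}. The additional idea is to make these polynomials small on the \emph{boundary} of the set, and then to decompose the space by their values.

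The next two theorems answer the first question.

\begin{theorem}\label{thm:upper}
There are a polynomial-time algorithm $W$ and a computable learner $A$ such that every tame class $\HH$ has a small function $s$ with the following properties.
\begin{itemize}
\item[(a)] Given more than $s(b)$ distinct $b$-bit points, $W$ outputs a labeling that $\HH$ does not realize.
\item[(b)] $m_A(b,\eps,\delta)\le s(b)\,\eps^{-2}\log(2/(\eps\delta))$ for all $0<\eps,\delta<1$.
\end{itemize}
\end{theorem}
\begin{proof}Section \ref{sec:upper}.\end{proof}

\begin{theorem}\label{thm:lower}
Let $\omega$ be a computable, nondecreasing and unbounded function from positive integers to positive integers. There is a computable $f\colon[0,1]\cup[2,3]\to\R$, equal to an entire function on each of the two intervals, with the following property. Put
\[h_\theta(x,y)=1\iff x\in[0,1]\cup[2,3]\ \text{ and }\ y<f(x)+\theta.\]
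The class $\HH_f=\{h_\theta:\theta\in\R\}$ is tame and has VC dimension $1$, but every computable learner $A$, even one that is told $b$, satisfies
\[m_A(b,1/8,1/8)>2^{b/\omega(b)}\qquad\text{for all sufficiently large }b.\]
This bound already holds for the subclass $\{h_{\sqrt2/j}:j=1,2,\dots\}$, whose members are computable uniformly in $j$.
\end{theorem}
\begin{proof}Section \ref{sec:lower}.\end{proof}

Taking $\omega(b)=\lfloor\sqrt b\rfloor$ gives a tame class that is not CPAC learnable. It is a network with one hidden unit and one trainable bias. The proof combines the diagonalization of \cite{Ste22,DKRS23} with Pila's method for constructing analytic curves with many rational points \cite{Pil04}.

We turn to the second question. Optimal weights may be huge or transcendental, so we describe them exactly, as fixed functions of a few sample points.

\begin{theorem}\label{thm:erm}
Let $\HH$ be a tame class with $p$ parameters and VC dimension $k$. There are finitely many definable maps $\vartheta_j\colon(\R^n)^{2p}\to\R^p$ and a small function $s$ such that, for all $b$ and $m$, the following tasks on $b$-bit points have constant-depth threshold circuits.
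\begin{itemize}
\item[(a)] Given a sample $S$ of size $m$, output an index $j$ and a tuple $\bar x$ of $2p$ sample points such that $h_{\vartheta_j(\bar x)}$ has the fewest errors on $S$ among all members of $\HH$.
\item[(b)] Given $j$, $\bar x$ and a point $x$, output $h_{\vartheta_j(\bar x)}(x)$.
\item[(c)] Given $k+1$ distinct points, output a labeling that $\HH$ does not realize.
\end{itemize}
The size is at most $m^{O(1)}s(b)$ in (a), and at most $s(b)$ in (b) and (c).
\end{theorem}
\begin{proof}Section \ref{sec:erm}.\end{proof}

For an exponential class, these circuits have polynomial size. They form a proper learner that needs $O((k+\log(2/\delta))/\eps^2)$ examples, whatever the value of $b$. The problem of deciding whether some choice of real weights makes at most a given number of errors is in $\mathrm{P/poly}$. So it is not NP-hard, even under Turing reductions, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

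Non-uniformity cannot be removed in this generality: the class consisting of one half-line with a noncomputable endpoint is exponential. We leave open whether uniform polynomial time suffices for formulas without real constants. However, a witness can be acquired uniformly by trial and error. A \emph{refutation} of a proposed $k$-witness is a tuple of $k+1$ distinct points on which $\HH$ realizes the proposed labeling.

\begin{theorem}\label{thm:online}
For all $n$ and $k$ there are two algorithms, both given $b$, such that every tame class $\HH$ on $\Q^n$ of VC dimension at most $k$ has a small function $s$ with the following properties.
\begin{itemize}
\item[(a)] The first algorithm proposes a $k$-witness on $b$-bit points, and proposes a new one whenever it receives a refutation. It can receive at most $s(b)$ refutations. Each update and each evaluation takes time at most $s(b)$.
\item[(b)] The second algorithm faces a sequence of tasks. In each task, an adversary who has seen the past chooses $h\in\HH$ and a distribution on $\Q_b^n$. The algorithm gets $m\ge1$ independent examples labeled by $h$, predicts the label of a fresh one, and is then told that label. Its expected number of wrong predictions in $T$ tasks is at most
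\[\frac{k}{m+1}\,T+s(b),\]
and it spends time $(m+1)^{O(k+1)}s(b)$ per task.
\end{itemize}
\end{theorem}
\begin{proof}Section \ref{sec:online}.\end{proof}

As an example, let $\HH$ consist of all halfspaces applied to $k-1$ features, which are computed by an unknown deep sigmoid network with real weights. That network affects the number of mistakes only through the additive term. Sequences of tasks with shared features were studied in \cite{BBV15}, mainly for linear features and restricted distributions. The scheme of learning forbidden labelings from mistakes and then applying the predictor of \cite{HLW94} is due to Bousquet et al.\ \cite{BHMHY21}, who do not bound its running time. What we add is that, for tame classes, finding a witness is a linear feasibility problem.

Table \ref{tab} summarizes the resulting picture.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
Classes & Examples for a computable learner & Circuit size for ERM\\\hline
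exponential & $b^{O(1)}$; $O(1)$ if $\R_{\exp}$ is decidable & $b^{O(1)}$\\
tame & $2^{o(b)}$, tight & $2^{o(b)}$, tight\\
finite VC dimension & $2^{\Theta(b)}$ & $2^{\Theta(b)}$
\end{tabular}
\caption{Worst-case dependence on $b$. The last column includes evaluation of the output hypothesis and omits a factor $m^{O(1)}$. For its lower bounds and for the last row, see Remark \ref{rem:tight}.}
\label{tab}
\end{table}

\section{Proof of Theorem \ref{thm:structure}}\label{sec:structure}

We rely on three published results.

\begin{fact}[Cylindrical decomposition; \cite{Col75}, {\cite[Chapters 5 and 11]{BPR06}}]\label{fact:cad}
For every $n$ there is a constant $c_n$ with the following property. Given $s\ge1$ nonzero real polynomials in $n$ variables, of degree at most $d\ge1$, one can partition $\R^n$ into at most $(2sd)^{c_n}$ connected cells, on each of which all the polynomials have constant sign. Each cell has complexity at most $(2d)^{c_n}$. Each cell is either open, or is mapped injectively into $\R^{n-1}$ by forgetting a suitable coordinate.
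\end{fact}

The bound for a single cell does not involve $s$. This is because a cell is cut out by at most $2n$ conditions, each comparing a coordinate $x_i$ with a specified real root of $P(x_1,\dots,x_{i-1},\cdot)$ for one polynomial $P$ of degree $\poly_n(d)$.

\begin{fact}[{\cite[Sections 1.1, 2 and 3]{BNZ24}}]\label{fact:omega}
The sets definable in the o-minimal structure of restricted Pfaffian functions can be sorted into collections $\Omega_{F,D}$, increasing in $F$ and $D$, so that the following hold.
\begin{itemize}
\item[(i)] The zero set of a real polynomial of degree $D$ in $n$ variables is in $\Omega_{n,D}$. Members of $\Omega_{F,D}$ lie in spaces of dimension at most $F$.
\item[(ii)] A set defined from $s$ members of $\Omega_{F,D}$ by a first-order formula of bounded depth is in $\Omega_{F',D'}$, where $F'$ depends only on $F$ and $D'=\poly_F(D,s)$. Conjunctions and disjunctions may have any length, and $s$ counts occurrences.
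\item[(iii)] A subset of $\R$ in $\Omega_{F,D}$ has at most $\poly_F(D)$ connected components.
\item[(iv)] If $V\subseteq\R^l$ is defined by a quantifier-free formula of $\R_{\exp}$, then $V\cap[-M,M]^l\in\Omega_{F,D}$ with $F$ and $D$ independent of $M$.
\end{itemize}
\end{fact}

By Fact \ref{fact:cad}, a subset of $\R^n$ of complexity $K$ is a union of $\poly_n(K)$ sign conditions on its defining polynomials. Hence it belongs to $\Omega_{F,\poly_n(K)}$ for some $F$ depending only on $n$.

For $n\ge2$, an \emph{$r$-chart} is a $C^r$ map $\varphi\colon(0,1)^{n-1}\to[0,1]^n$ whose coordinates have all partial derivatives of order at most $r$ bounded by $1$ in absolute value. Maps of fewer variables become charts by adding dummy variables. Distances are taken in the maximum norm.

\begin{fact}[Parametrization]\label{fact:charts}
Let $Z\subseteq[0,1]^n$ have empty interior, and let $r\ge1$.
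\begin{itemize}
\item[(i)] If $Z$ belongs to a definable family in an o-minimal structure, then it is covered by the images of a number of $r$-charts that depends only on $r$ and the family \cite{PW06,BvdD22}.
\item[(ii)] If $Z\in\Omega_{F,D}$ and $0<\eps<1$, then there are $\poly_F(D,r,\log(1/\eps))$ many $r$-charts such that every point of $Z$ is within $\eps$ of one of their images \cite[Lemma 2]{BNZ24}.
\end{itemize}
\end{fact}

The first step is to find integer polynomials that are very small near a chart.

\begin{lemma}\label{lem:aux}
Let $n\ge2$, $t\ge1$ and $N\ge2$ be integers. Put
\[d=2t^{n-1},\qquad r=td,\qquad B=(4\cdot3^nN)^{nd}.\]
For every $r$-chart $\varphi$ there are $O_n(N^{2n^2/t})$ nonzero integer polynomials, of degree less than $d$ in each variable, with the following property. If $z\in[0,1]^n$ is within $B^{-2}$ of the image of $\varphi$, then $|P(z)|<N^{-nd}$ for one of these polynomials $P$.
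\end{lemma}
\begin{proof}
Divide $[0,1]^{n-1}$ into cubes of side $\rho=1/\lceil B^{2/r}\rceil$. Since $B^{2/r}=(4\cdot3^nN)^{2n/t}$, there are $O_n(N^{2n^2/t})$ cubes. We construct one polynomial for each cube. Fix a cube, with center $u_0$.

There are $d^n$ monomials of degree less than $d$ in each variable. Composed with $\varphi$, each is a product of at most $nd$ coordinates of $\varphi$. If the coefficients of $P$ are at most $B$ in absolute value, the product rule therefore gives
\begin{equation}\label{eq:der}
|\partial^\alpha(P\circ\varphi)|\le d^nB\,(nd)^{|\alpha|}\qquad\text{for }|\alpha|\le r.
\end{equation}
To each $P$ with coefficients in $\{0,\dots,B\}$, assign the numbers $\partial^\alpha(P\circ\varphi)(u_0)/(nd)^{|\alpha|}$ with $|\alpha|<r$. There are at most $r^{n-1}=d^n/2$ of them, and they lie in $[-d^nB,d^nB]$. Cut this interval into $B^2$ equal parts. As $(B+1)^{d^n}>(B^2)^{d^n/2}$, two different polynomials fall into the same part for every $\alpha$. Their difference $P$ is nonzero, satisfies \eqref{eq:der}, and has
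\[|\partial^\alpha(P\circ\varphi)(u_0)|\le\frac{2d^n}{B}(nd)^{|\alpha|}\qquad\text{for }|\alpha|<r.\]
Apply Taylor's formula at $u_0$, and bound the remainder using \eqref{eq:der} and $\rho^r\le B^{-2}$. For every $u\in(0,1)^{n-1}$ in our cube, this yields
\[|P(\varphi(u))|\le\frac{2d^n}{B}\sum_{|\alpha|\le r}\frac{(nd)^{|\alpha|}}{\alpha!}\le\frac{2d^ne^{n^2d}}{B}.\]
On $[0,1]^n$, the polynomial $P$ is Lipschitz with constant $nd\cdot d^nB$. So if $z$ is within $B^{-2}$ of $\varphi(u)$, then $|P(z)|\le3d^ne^{n^2d}/B$. This is less than $N^{-nd}$, because $3d^n<4^{nd}$ and $e^{n^2d}<3^{n^2d}$.
\end{proof}

Let $\Gamma_N$ be the set of rationals in $[0,1]$ with denominator at most $N$.

\begin{proposition}\label{prop:core}
Let $X\subseteq[0,1]^n$ and $N\ge2$. In each of the following cases there is a set $Y$ of the stated complexity with $X\cap\Gamma_N^n\subseteq Y\subseteq X$.
\begin{itemize}
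\item[(i)] If $X$ belongs to a definable family in an o-minimal structure and $\gamma>0$, the complexity is $O(N^\gamma)$. The constant depends only on $\gamma$ and the family.
\item[(ii)] If $X\in\Omega_{F,D}$, the complexity is $\poly_F(D,\log N)$.
\end{itemize}
\end{proposition}
\begin{proof}
We use induction on $n$. For $n=1$, the set $X$ is a union of $O(1)$ points and intervals in case (i), and of $\poly_F(D)$ in case (ii). We take $Y=X$.

Let $n\ge2$, and assume that $X$ is nonempty. Its boundary $Z$ in $\R^n$ lies in $[0,1]^n$ and has empty interior. Take an integer $t$, to be chosen below, and let $d,r,B$ be as in Lemma \ref{lem:aux}. Put $\tau=N^{-nd}$. Apply Fact \ref{fact:charts} to $Z$, with $\eps=B^{-2}$ in case (ii), and apply the lemma to each chart. We get nonzero integer polynomials $P_1,\dots,P_s$ such that
\begin{equation}\label{eq:fence}
\text{every $z\in Z$ has $|P_j(z)|<\tau$ for some $j$.}
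\end{equation}
On the other hand, for $x\in\Gamma_N^n$, the value $P_j(x)$ is a fraction with denominator at most $N^{n(d-1)}$. Thus
\begin{equation}\label{eq:gap}
P_j(x)=0\quad\text{or}\quad|P_j(x)|>\tau.
\end{equation}
Apply Fact \ref{fact:cad} to the polynomials $P_j$, $P_j-\tau$ and $P_j+\tau$. For each cell $C$ that contains a point $x\in X\cap\Gamma_N^n$, we construct a set $Y_C$ with $X\cap C\cap\Gamma_N^n\subseteq Y_C\subseteq X$. Then $Y$ will be the union of the sets $Y_C$.

Suppose first that $C$ is open. A nonzero polynomial cannot vanish on all of $C$, so no $P_j$ vanishes anywhere on $C$. By \eqref{eq:gap}, we have $|P_j(x)|>\tau$ for all $j$. The signs of $P_j\pm\tau$ are constant on $C$, so these inequalities hold throughout $C$. By \eqref{eq:fence}, the cell misses the boundary of $X$. Since it is connected and meets $X$, it lies in $X$. We set $Y_C=C$.

Otherwise, some map $\pi$ that forgets one coordinate is injective on $C$. Apply the induction hypothesis to $X'=\pi(X\cap C)\subseteq[0,1]^{n-1}$ to obtain a set $Y'$, and put $Y_C=C\cap\pi^{-1}(Y')$. Since $\pi$ maps $\Gamma_N^n$ into $\Gamma_N^{n-1}$, the set $Y_C$ contains $X\cap C\cap\Gamma_N^n$. Since $Y'\subseteq X'$ and $\pi$ is injective on $C$, we have $Y_C\subseteq X$.

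It remains to bound the complexity of $Y$, which is at most the sum of the complexities of the sets $Y_C$.

In case (i), fix $t\ge4n^2c_n/\gamma$. Then $d$ and $r$ are constants. The boundaries $Z$ form a definable family, so $s=O(N^{2n^2/t})$. Hence there are $O(N^{\gamma/2})$ cells, each of bounded complexity. The sets of complexity at most a given constant form one definable family. So all the sets $X'$ belong to one definable family, which does not depend on $N$. The induction hypothesis, with $\gamma/2$ in place of $\gamma$, gives complexity $O(N^{\gamma/2})$ for each $Y_C$.

In case (ii), take $t=\lceil\log_2N\rceil$. Then $N^{2n^2/t}$ is bounded, and $d$, $r$ and $\log B$ are polynomial in $\log N$. By Facts \ref{fact:omega}(ii) and \ref{fact:charts}(ii), we have $s=\poly_F(D,\log N)$. The number of cells and their complexities obey bounds of the same form. Hence $X'\in\Omega_{F',D'}$, where $F'$ depends only on $F$ and $D'=\poly_F(D,\log N)$. The induction hypothesis gives the claim.
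\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}(a)]
Let $T_b$ apply $x\mapsto(x+2^b)/2^{b+1}$ to each coordinate. It sends $\Q_b^n$ into $\Gamma_N^n$ for $N=2^{2b+1}$, and it preserves complexity. The sets $T_b(X_\theta)\cap[0,1]^n$ belong to one definable family, as we see by replacing $2^b$ with a real parameter. By Proposition \ref{prop:core}(i), the least complexity that suffices for all $\theta$ is $O(N^\gamma)$ for every $\gamma>0$. So it is $2^{o(b)}$.

Now let $X$ be exponential. We may treat the real constants in its formula as further coordinates of $\theta$. By Wilkie's theorem \cite{Wil96}, $X$ is a projection of a set $V\subseteq\R^l$ defined by a quantifier-free formula. Following \cite{BNZ24}, let $X^M$ be the projection of $V\cap[-M,M]^l$. Given $b$ and $\theta$, choose $M$ so large that $X^M_\theta$ contains the finite set $X_\theta\cap\Q_b^n$. Clearly $X_\theta^M\subseteq X_\theta$. By Fact \ref{fact:omega}, the set $T_b(X^M_\theta)\cap[0,1]^n$ lies in some $\Omega_{F,D}$ that does not depend on $b$, $\theta$ or $M$. Proposition \ref{prop:core}(ii) applies.
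\end{proof}

For the other two parts we need a standard bound from linear programming.

\begin{lemma}\label{lem:lp}
Consider finitely many inequalities $\langle\ell,u\rangle>0$ in $J$ unknowns, with integer coefficients of absolute value at most $2^L$. If they have a real solution, they have an integer solution with entries at most $J!\,2^{JL}$ in absolute value.
\end{lemma}
\begin{proof}
The polyhedron given by the inequalities $\langle\ell,u\rangle\ge1$ is nonempty. A minimal face of it is the solution set of some of the equations $\langle\ell,u\rangle=1$. Choose a maximal nonsingular square subsystem of these equations, set the other unknowns to zero, and solve by Cramer's rule. Then multiply the solution by the absolute value of the determinant.
\end{proof}

Let $P$ be a real polynomial of degree at most $K$. After subtracting a tiny positive constant, $P$ has no zero in $\Q_b^n$ and is positive at the same points of $\Q_b^n$ as before. Its signs on $\Q_b^n$ are linear inequalities in at most $(K+1)^n$ coefficients. Clearing denominators, we may apply Lemma \ref{lem:lp} with $L=nKb$. We obtain an integer polynomial with the same signs, whose values on $\Q_b^n$ are at least $2^{-nKb}$ in absolute value. Multiplying it by $2^{nKb}$ proves the following statement.
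\begin{itemize}
\item[$(*)$] On $\Q_b^n$, the set $\{P>0\}$ agrees with $\{\widetilde P>0\}$ for an integer polynomial $\widetilde P$ of degree at most $K$. For some integer $\Lambda=\poly_n(K,b)$, the coefficients of $\widetilde P$ are at most $2^\Lambda$ in absolute value, and $1\le|\widetilde P|\le2^\Lambda$ on $\Q_b^n$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:structure}(b) and (c)]
We use rational approximation of the sign function \cite{New64}, in the manner of \cite{BRS95}. By (a), on $\Q_b^n$ the hypothesis $h_\theta$ is a Boolean function of $K$ conditions $P_i>0$, where $K$ is small and $\deg P_i\le K$. We may assume that the $P_i$ are as in $(*)$. Take the least $q$ with $K9^{-q}\le\eta$, and put
\[E(y)=\prod_{j=0}^{\Lambda}(2^j+y)^{2q},\qquad R(y)=\frac{E(y)}{E(y)+E(-y)}.\]
The denominator of $R$ is positive on $\R$, and $0\le R\le1$. For $1\le y\le2^\Lambda$, all the ratios $|2^j-y|/(2^j+y)$ are at most $1$, and the one with $j=\lfloor\log_2y\rfloor$ is at most $1/3$. Therefore $R(y)\ge1-9^{-q}$ and $R(-y)\le9^{-q}$.

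Let $\Psi$ be the multilinear extension of the Boolean function. On $[0,1]^K$ it is $1$-Lipschitz in each variable. Hence $\Psi(R(P_1),\dots,R(P_K))$ is within $\eta$ of $h_\theta$ on $\Q_b^n$. This function equals $P/Q$, where $Q=\prod_i(E(P_i)+E(-P_i))>0$. Both $P$ and $Q$ have degree at most $2q(\Lambda+1)K^2$, which is small. This proves (b).

The polynomial $2P-Q$ has the signs required in (c), and $(*)$ supplies integer coefficients of the required size. Finally, take the maximum of the three small functions obtained.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\begin{proof}
Let $K=K(b)$ come from Theorem \ref{thm:structure}(c), and put $J=\binom{n+K}{n}$. This is a small function of $b$.

(a) Given $m\ge2$ points $x_1,\dots,x_m$, the algorithm $W$ takes the largest $d$ with $\binom{n+d}{n}<m$. By linear algebra, it finds a nonzero $\lambda\in\Q^m$ such that $\sum_i\lambda_iP(x_i)=0$ for all polynomials $P$ of degree at most $d$. It labels $x_i$ by $1$ exactly when $\lambda_i>0$.

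Suppose that the points have $b$ bits and that $m>J$, so that $d\ge K$. If some $h_\theta$ realized this labeling, its polynomial from Theorem \ref{thm:structure}(c) would satisfy $\sum_i\lambda_iP(x_i)=\sum_i|\lambda_iP(x_i)|>0$. This is a contradiction.

(b) The learner splits its $m$ examples into two halves. For each $d\le m$, it finds a set $\{P>0\}$ with $\deg P\le d$ that makes the fewest errors on the first half. This can be done by testing every labeling with linear programming. Among these $m+1$ candidates, it outputs one with the fewest errors on the second half.

The sets $\{P>0\}$ with $\deg P\le K$ form a class of VC dimension at most $J$. On $\Q_b^n$, this class contains every member of $\HH$. Let $m$ be at least a large constant times $(J+\log(2/(\eps\delta)))/\eps^2$, so that in particular $m\ge K$. With probability at least $1-\delta/2$, the candidate of degree $K$ has error at most $\inf_{h\in\HH}L_\DD(h)+\eps/2$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the second half estimates the errors of all candidates to within $\eps/4$. If both events occur, the output has excess error at most $\eps$.
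\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\begin{proof}
We place many $b$-bit points on the graph of a polynomial, wait for a learner to respond, and then bend the graph slightly to create a bad labeling. Bending raises the degree, which leaves few rational points on the graph for a while. For this reason we alternate between two intervals, $I_0=[0,1]$ and $I_1=[2,3]$.

Put $g(b)=\lfloor2^{b/\omega(b)}\rfloor$ and $G(b)=\sum_{a\le b}2a\,g(a)$. We first claim that from any $P\in\Q[x]$ one can compute a number $\beta(P)$ with the following property. For all $b\ge\beta(P)$, the graph of $P$ contains at least $G(b)$ points of $\Q_b^2$ over each of the two intervals.

Indeed, let $d=\max(1,\deg P)$. One can compute $c$ such that, for every fraction $x=j/v\in[0,3]$, both $x$ and $P(x)$ have numerator and denominator at most $cv^d$ in absolute value. For $2^b\ge c$, take $v=\lfloor(2^b/c)^{1/d}\rfloor$. This gives at least $(2^b/c)^{1/d}$ points over each interval. Next, compute $a_0$ with $\omega(a_0)\ge2d$. Then $G(b)\le2b^2(2^{a_0}+2^{b/(2d)})$. Comparing the two bounds proves the claim.

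The construction keeps two polynomials $P_0,P_1\in\Q[x]$, initially zero, and an \emph{active} index $i$, initially $0$. It runs in stages $b=\beta(0),\beta(0)+1,\dots$. At the start of stage $b$ we will always have $b\ge\beta(P_i)$. A stage has two steps.

\begin{enumerate}
\item For each $e=1,\dots,b$, reserve a \emph{block} $U_{e,b}$ of $2g(b)$ points of $\Q_b^2$ on the graph of $P_i$ over $I_i$. No abscissa is ever reserved twice, which is possible by the choice of $G$. Start a search for a labeling of $U_{e,b}$ that is bad for the $e$th Turing machine, viewed as a learner that is told $b$. The search runs the machine on all samples of size $g(b)$ from the block, and evaluates the resulting programs on the block. It halts if the machine is a computable learner.

\item If $b+1<\beta(P_{1-i})$, do nothing. Otherwise, call a block over $I_i$ \emph{due} if it has not yet been served and its search halts within $b$ steps. By interpolation, find $Q\in\Q[x]$ that is
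\begin{itemize}
\item positive at the abscissas labeled $1$ in due blocks, and negative at those labeled $0$;
\item zero at all other reserved abscissas, and at all other numbers among the first $b$ rationals in a fixed enumeration.
\end{itemize}
Scale $Q$ by a positive rational so that $|Q(z)|\le2^{-b}$ for all complex $z$ with $|z|\le b+3$. Add $Q$ to $P_i$, mark the due blocks as \emph{served}, and make $1-i$ active.
\end{enumerate}

The inactive polynomial does not change, so the active index switches infinitely often. Hence every block whose search halts is eventually served. The bounds on the corrections $Q$ show that each $P_i$ converges to an entire function, with a computable rate on $I_i$. Let $f$ be this limit on $I_i$. The class $\HH_f$ is definable in $\R_{\mathrm{an}}$. Its hypotheses are nested, so its VC dimension is $1$.

For rational $x$, only finitely many corrections are nonzero at $x$. So $f(x)$ is rational, and $f(x)+\sqrt2/j-y\ne0$ for all rational $y$. The sign of this number can be found by approximation. Thus $h_{\sqrt2/j}$ is computable uniformly in $j$.

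Finally, let the $e$th machine be a computable learner $A$, and let $b\ge\max(e,\beta(0))$. Each point $(x,y)\in U_{e,b}$ was on the graph when it was reserved. The only later correction that is nonzero at $x$ is the one that served the block. Hence $f(x)-y$ is positive if the bad label of $(x,y)$ is $1$, and negative otherwise. For large $j$, the hypothesis $h_{\sqrt2/j}$ therefore realizes the bad labeling. It has error $0$ under the uniform distribution on the labeled block. Given $g(b)$ examples from this distribution, $A$ has error above $1/8$ with probability at least $1/7$. So $m_A(b,1/8,1/8)\ge g(b)+1>2^{b/\omega(b)}$.
\end{proof}

\begin{remark}\label{rem:tight}
Suppose that $\omega(b)\le\sqrt b$. A computable learner that is told $b$ can minimize the error over all circuits of size at most $\sqrt{g(b)}$. It competes with these circuits using $O(\sqrt{g(b)}\log g(b))$ examples. Hence, for all large $b$, some member of $\HH_f$ has no circuit of this size on $b$-bit points. So the bound $2^{o(b)}$ in Theorem \ref{thm:erm} is also optimal.

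Without tameness, one can choose disjoint blocks $U_{e,b}\subseteq\Q_b^n$ of size $2^{\Omega(b)}$ for all large $b$, and let one hypothesis carry all their bad labelings. This forces $2^{\Omega(b)}$ examples, and circuits of size $2^{\Omega(b)}$. Conversely, a class of finite VC dimension has $2^{O(b)}$ restrictions to $\Q_b^n$, by Sauer's lemma. So memorization and lookup tables give matching upper bounds.
\end{remark}

\section{Proof of Theorem \ref{thm:erm}}\label{sec:erm}

Theorem \ref{thm:structure} concerns a space of fixed dimension, whereas a sample can be arbitrarily long. The next lemma reduces training to questions about a bounded number of points. Statements of this kind are known from constraint databases \cite{BL00} and from sample compression \cite{JL10}. We include a proof of the form we need.

\begin{lemma}\label{lem:compress}
Let $X\subseteq\R^n\times\R^p$ be definable in an o-minimal structure. There are finitely many maps $\vartheta_j\colon(\R^n)^{2p}\to\R^p$, definable in the same structure, with the following property. For every $\theta$ and every nonempty finite $U\subseteq\R^n$, there are $j$ and $\bar x\in U^{2p}$ with $X_\theta\cap U=X_{\vartheta_j(\bar x)}\cap U$.
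\end{lemma}
\begin{proof}
We use induction on $p$, for all $n$ at once. The case $p=0$ is trivial. Otherwise, write $\theta=(\theta',t)$ with $t\in\R$. The sets $\{t:(x,\theta',t)\in X\}$ have at most $l$ boundary points, for some constant $l\ge1$. List these points as $e_1(x,\theta'),\dots,e_l(x,\theta')$, in increasing order and padded with zeros. The functions $e_i$ are definable.

Fix $\theta'$. The numbers $e_i(x,\theta')$ with $x\in U$ cut the line into points and open intervals, and $X_{(\theta',t)}\cap U$ does not change as $t$ moves within one piece. Each piece contains a number of the form
\[u(\theta',x',x'')=\tfrac12\big(e_i(x',\theta')+e_{i'}(x'',\theta')\big)+a,\qquad x',x''\in U,\quad a\in\{-1,0,1\}.\]
So we may assume that $t=u(\theta',x',x'')$, where $u$ is one of finitely many definable functions.

Apply the induction hypothesis to the definable set
\[\big\{\big((x,x',x''),\theta'\big):\big(x,\theta',u(\theta',x',x'')\big)\in X\big\}\subseteq\R^{3n}\times\R^{p-1}\]
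and to the finite set $U\times\{x'\}\times\{x''\}$. It replaces $\theta'$ by a vector $\tilde\theta$, which is one of finitely many definable functions of $x'$, $x''$ and $2p-2$ further points of $U$. The parameter $(\tilde\theta,u(\tilde\theta,x',x''))$ has the required form, and it labels $U$ in the same way as $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
Fix an o-minimal structure in which the class is definable, choosing $\R_{\exp}$ if the class is exponential. We first note that membership of $b$-bit points in any one definable set $Z$ is decided by constant-depth threshold circuits of small size. Let $\sum_\alpha c_\alpha z^\alpha$ be the polynomial given by Theorem \ref{thm:structure}(c) for $Z$, with no parameters, and let $K=K(b)$. Its sign at a point with coordinates $u_i/v_i$ is the sign of the integer
\[\sum_\alpha c_\alpha\prod_iu_i^{\alpha_i}v_i^{K-\alpha_i}.\]
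With the coefficients $c_\alpha$ hardwired, iterated multiplication and addition compute this integer in constant depth and size polynomial in $K$ and $b$.

Take the maps $\vartheta_j$ from Lemma \ref{lem:compress}. The sets $\{(\bar x,x):x\in X_{\vartheta_j(\bar x)}\}$ are definable, and there are finitely many of them. This proves (b).

For (a), evaluate in parallel all the $O(m^{2p})$ hypotheses $h_{\vartheta_j(\bar x)}$, where $\bar x$ consists of sample points, on all $m$ examples. Count the errors of each, compare the counts, and output the first pair $(j,\bar x)$ with the least count. This takes constant depth and size $m^{O(1)}s(b)$. Every candidate belongs to $\HH$. By Lemma \ref{lem:compress}, every member of $\HH$ agrees with some candidate on the sample. So the output is an exact minimizer.

For (c), let $\bar x\in(\R^n)^{k+1}$. Define $w^*(\bar x)$ as the lexicographically first labeling of $\bar x$ that no $X_\theta$ realizes, or as the all-zero labeling if there is none. On tuples of distinct rational points, $w^*$ is a $k$-witness. Each of its $k+1$ output bits is the indicator function of a definable set, which proves (c).
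\end{proof}

\section{Proof of Theorem \ref{thm:online}}\label{sec:online}

We use the ellipsoid method \cite[Chapter 3]{GLS88} in the form familiar from online learning of halfspaces \cite{MT94}. Given $J$ and $L$, it proposes a vector $u\in\Q^J$. It makes a new proposal whenever it receives a \emph{cut}, that is, a nonzero $\ell\in\Z^J$ with entries at most $2^L$ in absolute value and with $\langle\ell,u\rangle\le0$. There is a fixed polynomial $M$ such that, if some vector has positive inner product with all the cuts, then there are at most $M(J,L)$ cuts. (By Lemma \ref{lem:lp}, the set of such vectors contains a ball of radius $2^{-\poly(J,L)}$ within distance $2^{\poly(J,L)}$ of the origin.) The first $M(J,L)+1$ proposals take time polynomial in $J$ and $L$.

\begin{proof}[Proof of (a)]
Let $\Sigma=\{0,1\}^{k+1}$. A \emph{score system} of degree $K$ is a family $(P_\sigma)_{\sigma\in\Sigma}$ of polynomials on $(\R^n)^{k+1}$, of degree at most $K$, with $\sum_\sigma P_\sigma=0$. At every tuple $\bar x$, some $\sigma$ has $P_\sigma(\bar x)\le0$. The first such $\sigma$ is the labeling that the system proposes. Call the system \emph{correct} if $P_\sigma(\bar x)>0$ whenever $\bar x$ consists of distinct $b$-bit points and $\HH$ realizes $\sigma$ on $\bar x$.

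We claim that there is a correct system of small degree $K^*(b)$. Define $w^*$ as in the proof of Theorem \ref{thm:erm}(c). Apply Theorem \ref{thm:structure}(b), with $\eta=1/(3|\Sigma|)$, to each of the definable sets $\{\bar x:w^*(\bar x)=\sigma\}$. This gives rational functions $R_\sigma$ with positive denominators. Let $Q$ be the product of these denominators, and put
\[P_\sigma=Q\cdot\Big(\frac1{|\Sigma|}\sum_{\sigma'\in\Sigma}R_{\sigma'}-R_\sigma\Big).\]
These are polynomials of small degree, and their sum is zero. Suppose that $\HH$ realizes $\sigma$ on a tuple $\bar x$ of distinct $b$-bit points. Then $\sigma\ne w^*(\bar x)$, so $R_\sigma(\bar x)\le\eta$. The average of the values $R_{\sigma'}(\bar x)$ is at least $1/|\Sigma|-\eta$. Hence $P_\sigma(\bar x)>0$, which proves the claim.

The algorithm tries $K=1,2,4,\dots$. It represents a system of degree $K$ by the vector $u$ of coefficients of all its polynomials but one. This vector has $J=\poly_{n,k}(K)$ entries, and it is supplied by the ellipsoid method. Up to a positive factor, $P_\sigma(\bar x)$ equals $\langle\ell,u\rangle$ for a nonzero integer vector $\ell$ determined by $\sigma$ and $\bar x$. Its entries are at most $2^L$ in absolute value, where $L=n(k+1)Kb$.

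If the proposed labeling $\sigma$ is refuted at $\bar x$, this vector $\ell$ is a cut, and we pass it to the ellipsoid method. Every correct system has positive inner product with $\ell$. Once the number of cuts exceeds $M(J,L)$, the algorithm doubles $K$ and starts again. This cannot happen when $K\ge K^*(b)$, so $K$ never exceeds $2K^*(b)$. The total number of refutations is therefore small, and so is the time for each update and evaluation.
\end{proof}

\begin{proof}[Proof of (b)]
We use the following theorem of \cite{HLW94}. Let $\mathcal F$ be a class of VC dimension at most $k$ on a finite set, and join two of its members by an edge if they differ at exactly one point. Then one can orient this graph, in polynomial time, so that all out-degrees are at most $k$.

Run the algorithm from (a), and let $w$ be its proposal at the start of a task. Let $U$ be the set formed by the $m$ training points and the test point, sorted lexicographically. Let $\mathcal F$ consist of the labelings of $U$ that differ from $w$ on every tuple of $k+1$ distinct points. Its VC dimension is at most $k$.

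We can list $\mathcal F$ by adding the points of $U$ one at a time, and discarding partial labelings that agree with $w$ on some tuple. By Sauer's lemma, at most $(m+2)^k$ labelings survive each step. Orient the graph of $\mathcal F$ by a deterministic procedure. All of this takes time $(m+1)^{O(k+1)}s(b)$, and the result depends only on $w$ and $U$.

If the test point is among the training points, predict its known label. Otherwise, at most two members of $\mathcal F$ fit the training labels. If there is one, follow it. If there are two, follow the head of the edge between them. If there are none, predict $0$. After the true label is revealed, check whether $h|_U\in\mathcal F$. If not, $U$ contains a refutation of $w$, and we pass one such refutation to the algorithm from (a).

By (a), there are at most $s(b)$ tasks with $h|_U\notin\mathcal F$. To count the other mistakes, condition on the past, on the adversary's choices, and on the multiset of the $m+1$ points. This determines $\mathcal F$ and its orientation, while the test point is uniformly distributed over the multiset. If $h|_U\in\mathcal F$, a mistake requires that the test point occur only once, and that an edge leave $h|_U$ in the direction of that point. At most $k$ of the $m+1$ choices have this property. Summing over the $T$ tasks gives the bound.
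\end{proof}

\end{document}
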